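\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\gd{\gamma_{\rm d}}\def\gc{\gamma_{\rm c}}
\def\cL{\mathcal L}\def\cG{\mathcal G}\def\cK{\mathcal K}\def\cT{\mathcal T}
\def\cS{\mathcal S}\def\cM{\mathcal M}\def\cB{\mathcal B}\def\cJ{\mathcal J}
\def\bL{\bar{\mathcal L}}\def\bG{\bar{\mathcal G}}

\begin{document}

\title{Social Optima of Linear Stochastic Systems under Quadratic $g$-Expectation, below and beyond the Riccati Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population of $N$ identical linear agents with mean field coupling, constant coefficients, additive noise and zero initial states is studied. Each agent evaluates its quadratic cost by the $g$-expectation with generator $-\frac\gamma2|z|^2$, and the team minimizes the sum. Let $\gd$ be the value of $\gamma$ at which the limiting Riccati equation loses its solution. For $\gamma<\gd$, decentralized strategies are asymptotically optimal. Their loss per agent is $O(1/N)$ if an explicit tail index $\alpha\in(1,\gd/\gamma]$ exceeds $2$, but it is $N^{1-\alpha+o(1)}$ if $\alpha<2$ and the coupling is nondegenerate. For $\gamma>\gd$ and large $N$, every decentralized strategy has infinite cost. Centralized strategies have their own threshold $\gc\in[\gd,2\gd]$: the optimal cost per agent is of exact order $\log N$ for $\gd<\gamma<\gc$, and is infinite for $\gamma>\gc$ and large $N$. We give a necessary and sufficient condition for $\gc>\gd$, under which we find the coefficient of $\log N$ to first order at $\gd$. We also compute $\gc$ for consensus costs with matched control and noise.
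\end{abstract}

\noindent{\bf Key words:} $g$-expectation, social optima, Riccati equation, risk-sensitive control, decentralized strategy.

\noindent{\bf AMS subject classification:} 93E20, 49N80, 49N10, 93A14

\section{Introduction}

We begin with notation and with the question behind this work. The team problem is then formulated and the results are summarized.

\subsection{Notation}

Fix $T>0$, and let $W_1,\dots,W_N$ be independent $r$-dimensional standard Brownian motions. Their augmented filtration is $\mathbb F=\{\mathcal F_t\}$, and that of $W_i$ alone is $\mathbb F^i$. We write $z^{(N)}=\frac1N\sum_iz_i$ and $|x|_Q^2=x^\top Qx$. We use the Hilbert spaces
\[
\mathbb U=L^2(0,T;\RR^d),\qquad \mathbb W=L^2(0,T;\RR^r),\qquad \mathbb H=L^2(0,T;\RR^{n+d}),
\]
with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The symbol $1_{[s,t]}$ also denotes multiplication by this indicator. Positive constants $C,c$ do not depend on $N$ and may vary between occurrences.

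For a Hilbert--Schmidt operator $\cB$ on $\mathbb W$, the Gaussian vector $\cB\dot W_i$ is defined by $\langle h,\cB\dot W_i\rangle=\int_0^T(\cB^*h)^\top dW_i$. Three standard facts will be needed.
\begin{itemize}
\item[(F1)] If finitely many Hilbert--Schmidt operators and real numbers $c_l$ satisfy $\sum_lc_l\|\cB_lw\|^2\le c\|w\|^2$ for all $w$, with $c<1$, then $\E\exp(\frac12\sum_lc_l\|\cB_l\dot W_i\|^2)<\infty$. For a single term, the condition $c_1\|\cB_1\|^2<1$ is also necessary. Both claims follow by diagonalizing $\sum_lc_l\cB_l^*\cB_l$, and hold in any noise dimension.
\item[(F2)] For random variables $a_l\ge0$ and positive weights $\lambda_l$ with sum $1$, convexity and H\"older's inequality give
\[
\E\exp\Big(\frac\gamma2\Big(\sum_la_l\Big)^2\Big)\le\prod_l\Big(\E\exp\frac{\gamma a_l^2}{2\lambda_l^2}\Big)^{\lambda_l}.
\]
\item[(F3)] For independent centered random vectors $\chi_i$ in a Hilbert space and $1\le p\le2$, symmetrization gives $\E\|\sum_i\chi_i\|^p\le2^p\sum_i\E\|\chi_i\|^p$.
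\end{itemize}

\subsection{Motivation}

Wang, Wang and Xiong \cite{WWX} start from a team whose members assess their own costs by Peng's $g$-expectation \cite{Peng}, the social cost being the sum of these assessments. They go on to treat linear backward equations, and leave nonlinear ones for future work. Their decentralized strategy loses $O(N^{-1/2})$ per agent, apart from an error in the type frequencies. Its construction presupposes a solvable limiting system, for which they impose a Riccati condition.

Let us keep linear dynamics and quadratic costs, and take the generator $-\frac\gamma2|z|^2$ in their motivating problem. The limiting Riccati equation then really does lose its solution at a finite value of $\gamma$. We ask: \emph{does the finite population break down together with its limit, and what happens to the loss of decentralization on the way?}

For ordinary expectations, linear quadratic social optima were studied by Huang, Caines and Malham\'e \cite{HCM}. Huang and Yang \cite{HY} proved that limiting Riccati equations characterize asymptotic solvability, and that decentralization then loses $O(1/N)$ per agent. For one decision maker, the exponential criterion, its breakdown and its relation to $H^\infty$ control are classical \cite{Jac,Whi,BB}. Risk-sensitive mean field games are treated in \cite{TZB,MB,CH}. For risk-sensitive, robust and forward-backward control of mean field type, see \cite{DTT,DL,SZ}. Le Ny and Feron \cite{LF} observed that the breakdown point of a multi-agent tracking problem can increase with the number of agents, for a single exponential criterion shared by the team. We know of no earlier result on a large team with individual exponential criteria beyond the breakdown point, or on the rates found below.

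The probabilistic mechanism is borrowed from the random energy model \cite{Der} and from sums of random exponentials \cite{BBM}. There the central limit theorem fails at tail index $2$ and the law of large numbers at tail index $1$. The new element here is a planner who sees the extreme agents and can react to them.

\subsection{Problem formulation}

The state and the realized cost of agent $\mathcal A_i$, $1\le i\le N$, are
\begin{gather}
dX_i=\big[AX_i+Bu_i+FX^{(N)}\big]dt+\sigma\,dW_i,\qquad X_i(0)=0,\label{state}\\
\eta_i=\frac12\int_0^T\Big(|X_i-SX^{(N)}|_Q^2+|u_i|_R^2\Big)dt,\label{cost}
\end{gather}
where $X_i\in\RR^n$ and $u_i\in\RR^d$. For $\gamma>0$, the agent's assessment is
\[
\cJ_i(u)=\frac1\gamma\log\E e^{\gamma\eta_i}\in[0,\infty].
\]
When finite, it is the initial value of $Y_i(t)=\frac1\gamma\log\E[e^{\gamma\eta_i}|\mathcal F_t]$, which solves
\[
dY_i=-\frac\gamma2\sum_{j=1}^N|Z_{ij}|^2dt+\sum_{j=1}^NZ_{ij}\,dW_j,\qquad Y_i(T)=\eta_i.
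\]
Put $\Lambda(t)=(I-S)e^{(A+F)t}-e^{At}$. The first assumption below is in force throughout. The second is used only for a lower bound on the loss.
\begin{description}
\item[(A1)] All coefficients are constant, $Q\ge0$, $R>0$, and $Qe^{At}\sigma\not\equiv0$.
\item[(A2)] $Q\Lambda(\cdot)B\not\equiv0$, and its first nonzero derivative at the origin, say $\Lambda_j=Q\Lambda^{(j)}(0)B$ with $j\ge0$, satisfies $\sigma^\top\Lambda_j\ne0$.
\end{description}
For instance, (A2) holds if $\sigma^\top QSB\neq0$, or if $\sigma\sigma^\top>0$ and $Q\Lambda(\cdot)B\not\equiv0$.

A strategy $u=(u_1,\dots,u_N)$ is \emph{centralized} if each $u_i$ is square integrable and $\mathbb F$-progressive. It is \emph{decentralized} if, moreover, each $u_i$ is $\mathbb F^i$-progressive.

\medskip
\noindent\textbf{Problem 1.} Let $J(u)=\frac1N\sum_i\cJ_i(u)$. Determine, for large $N$, the infima $V_N^{\rm c}$ and $V_N^{\rm d}$ of $J$ over centralized and over decentralized strategies.

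\begin{remark}
Equations \eqref{state}--\eqref{cost} are the forward dynamics and running cost of \cite{WWX}, specialized to one type, constant coefficients, uncontrolled noise and zero initial states. The criterion is that of \cite[Section 1.2]{WWX}. The theorem of that paper concerns linear generators and is not contradicted here.
\end{remark}

Let $\gd$ be the Riccati threshold, defined in Section 2. Under (A1), our study of Problem 1 proceeds as follows.
\begin{itemize}
\item For $\gamma<\gd$, we show that $V_N^{\rm d}-V_N^{\rm c}\to0$, and identify a tail index $\alpha\in(1,\gd/\gamma]$. The loss is $O(1/N)$ if $\alpha>2$. It is $N^{1-\alpha+o(1)}$ if $\alpha<2$ and (A2) holds. Thus, under (A2), no decentralized strategy attains the rate $N^{-1/2}$ when $\frac23\gd<\gamma<\gd$ (Theorem \ref{thm:below}).
\item For $\gamma>\gd$, we show that $V_N^{\rm d}=\infty$ for large $N$. There is a second threshold $\gc\in[\gd,2\gd]$ such that $V_N^{\rm c}$ is of order $\log N$ for $\gd<\gamma<\gc$, and is infinite for $\gamma>\gc$ and large $N$. So central coordination can at most double the tolerable risk aversion (Theorem \ref{thm:beyond}).
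\item The same theorem decides when $\gc>\gd$, and then gives the coefficient of $\log N$ to first order at $\gd$. If $S=I$ and $BR^{-1}B^\top=\kappa\sigma\sigma^\top$ with $\kappa>0$, it gives
\[
\gc=\min\big\{2\gd,\ (\sqrt{\gd}+\sqrt\kappa)^2\big\}.
\]
\end{itemize}

Section 2 prepares the Riccati equation. Sections 3 and 4 treat the ranges $\gamma<\gd$ and $\gamma>\gd$, and Section 5 contains closing comments.

\section{Riccati equation and critical directions}

This section is preparatory. We put the costs in operator form and describe the disturbances responsible for the breakdown.

\subsection{Representation of the costs}

Let $y_i=(Q^{1/2}(X_i-SX^{(N)}),R^{1/2}u_i)\in\mathbb H$. Then $\eta_i=\frac12\|y_i\|^2$ and $\|R^{1/2}u_i\|\le\|y_i\|$. Define
\begin{align*}
(\cL u)(t)&=\Big(Q^{1/2}\!\int_0^te^{A(t-s)}Bu(s)ds,\ R^{1/2}u(t)\Big),\\
(\cG w)(t)&=\Big(Q^{1/2}\!\int_0^te^{A(t-s)}\sigma w(s)ds,\ 0\Big),\\
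(\bL u)(t)&=\Big(Q^{1/2}\!\int_0^t\Lambda(t-s)Bu(s)ds,\ 0\Big),\\
(\bG w)(t)&=\Big(Q^{1/2}\!\int_0^t\Lambda(t-s)\sigma w(s)ds,\ 0\Big).
\end{align*}
Solving separately for $X_i-X^{(N)}$ and $X^{(N)}$ gives
\begin{equation}\label{rep}
y_i=\cL u_i+\cG\dot W_i+\bL u^{(N)}+\bG\dot W^{(N)}.
\end{equation}
The range of $\cL$ is closed. Let $\Pi$ be the orthogonal projection onto its orthogonal complement. The compact operator $\Pi\cG$ is nonzero by (A1), since $\cG w=\cL u$ forces $u=0$. Set
\[
\frac1\gd=\|\Pi\cG\|^2=\max_{\|w\|=1}\min_u\|\cG w+\cL u\|^2,\qquad
\mathbb W_*=\ker(\gd\cG^*\Pi\cG-I).
\]
The space $\mathbb W_*$ is nonzero and finite-dimensional. For a unit vector $w\in\mathbb W_*$, we call $\psi=\sqrt{\gd}\,\Pi\cG w$ a \emph{critical direction}. It satisfies
\begin{equation}\label{crit}
\|\psi\|=1,\qquad \cL^*\psi=0,\qquad \cG^*\psi=\gd^{-1/2}w.
\end{equation}
Thus an agent's own control has no direct effect on $\langle\psi,y_i\rangle$. The effect of the population's control is measured by
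\begin{equation}\label{beta}
\beta=\min\big\{\|R^{-1/2}\bL^*\psi\|:\ \psi\text{ is a critical direction}\big\}.
\end{equation}

\begin{lemma}\label{lem:analytic}
Let $\dot x=Ax+Bu+\sigma w$, $x(0)=0$, and $\dot p=-A^\top p-Qx$, $p(T)=0$. Then $w\in\mathbb W_*$ and $\cG w+\cL u=\Pi\cG w$ hold together if and only if
\[
u=-R^{-1}B^\top p,\qquad w=\gd\sigma^\top p.
\]
In that case $w$, $\Pi\cG w$ and $\bL^*\Pi\cG w$ are real analytic on $[0,T]$.
\end{lemma}
\begin{proof}
For $y=\cG w+\cL u$ we have $\cL^*y=B^\top p+Ru$ and $\cG^*y=\sigma^\top p$, which gives the equivalence. The pair $(x,p)$ then solves a linear equation with constant coefficients, and $\Lambda$ is analytic.
\end{proof}

\begin{remark}\label{rem:scalar}
If $n=1$, $B\ne0$ and $(S,F)\ne(0,0)$, then (A2) holds and $\beta>0$. Indeed, $(\bL^*\psi)(s)=B^\top Q^{1/2}\int_s^T\Lambda(t-s)\psi_1(t)dt$, where $\psi_1$ is the first component of $\psi$. Both $\Lambda$ and $\psi_1$ are nonzero scalar analytic functions, so the leading term at $s=T$ does not vanish.
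\end{remark}

\subsection{Riccati equation}

Consider
\begin{equation}\label{ric}
\dot P+A^\top P+PA+Q-P\big(BR^{-1}B^\top-\gamma\sigma\sigma^\top\big)P=0,\qquad P(T)=0.
\end{equation}
If it has a solution $P=P_\gamma$ on $[0,T]$, we put
\[
\cK_\gamma w=-R^{-1}B^\top Px,\quad\text{where}\quad \dot x=(A-BR^{-1}B^\top P)x+\sigma w,\quad x(0)=0,
\]
and $\cT_\gamma=\cG+\cL\cK_\gamma$. Both are Volterra operators with continuous kernels. The next result belongs to classical $H^\infty$ theory (cf.\ \cite{BB}). We include a proof for the sake of the uniform bound.

\begin{proposition}\label{prop:ric}
Equation \eqref{ric} is solvable on $[0,T]$ if and only if $\gamma<\gd$. In that case
\begin{equation}\label{gain}
\gamma\|\cT_\gamma w\|^2=\|w\|^2-\|w-\gamma\sigma^\top Px\|^2,\qquad \frac1\gd\le\|\cT_\gamma\|^2<\frac1\gamma.
\end{equation}
For each $s>0$, $P_\gamma$ is bounded on $[s,T]$ uniformly in $\gamma<\gd$.
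\end{proposition}
\begin{proof}
Suppose that $P$ exists on $[s,T]$. For $\dot x=Ax+Bu+\sigma w$, differentiating $x^\top Px$ gives
\begin{multline}\label{square}
\int_s^T\big(|x|_Q^2+|u|_R^2-\gamma^{-1}|w|^2\big)dt=x(s)^\top P(s)x(s)\\
+\int_s^T\big(|u+R^{-1}B^\top Px|_R^2-\gamma^{-1}|w-\gamma\sigma^\top Px|^2\big)dt.
\end{multline}
With $s=0$ this yields the identity in \eqref{gain}. The upper bound in \eqref{gain} is strict because $\cT_\gamma$ is compact and $w=\gamma\sigma^\top Px$ forces $x=0$. The lower bound follows from $\Pi\cT_\gamma=\Pi\cG$. Hence solvability implies $\gamma<\gd$.

Conversely, let $\varkappa(s)$ be the analogue of $\|\Pi\cG\|^2$ on $[s,T]$. Shifting a disturbance to the left and extending it by zero shows that $\varkappa$ is nonincreasing. Also $\varkappa(s)<\varkappa(0)=1/\gd$ for $s>0$. Otherwise a shifted maximizer would be a nonzero element of $\mathbb W_*$ vanishing on an interval, contrary to Lemma \ref{lem:analytic}.

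Taking $w=0$ and $u=-R^{-1}B^\top Px$ in \eqref{square} gives $P(s)\ge0$. Now use both feedbacks, $u=-R^{-1}B^\top Px$ and $w=\gamma\sigma^\top Px$. Then $p=Px$ solves $\dot p=-A^\top p-Qx$, $p(T)=0$. So $u$ minimizes $\int_s^T(|x|_Q^2+|u|_R^2)dt$ for this fixed function $w$ and this initial state. If $\gamma\varkappa(s)<1$, it follows that
\[
x(s)^\top P(s)x(s)\le\big(C|x(s)|+\sqrt{\varkappa(s)}\,\|w\|\big)^2-\gamma^{-1}\|w\|^2\le\frac{C^2|x(s)|^2}{1-\gamma\varkappa(s)},
\]
with $C$ independent of $s$ and $\gamma$. This excludes blow-up for $\gamma<\gd$ and proves the uniform bound.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $\gamma_k\uparrow\gd$, $\|w_k\|=1$ and $\|\cT_{\gamma_k}w_k\|^2\to1/\gd$. Along a subsequence, $w_k\rightharpoonup w$ and $\cT_{\gamma_k}w_k\rightharpoonup\Pi\cG w$ for some $w\in\mathbb W_*$, possibly zero.
\end{lemma}
\begin{proof}
The controls $u_k=\cK_{\gamma_k}w_k$ are bounded by \eqref{gain}. Along a subsequence, $w_k\rightharpoonup w$, $u_k\rightharpoonup u$, and the states $x_k$ converge uniformly to the state $x$ driven by $(u,w)$. Put $p_k=P_{\gamma_k}x_k$ and $f_k=w_k-\gamma_k\sigma^\top p_k$. Then $\|f_k\|\to0$ by \eqref{gain}, and
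\[
\dot p_k=-A^\top p_k-Qx_k+P_{\gamma_k}\sigma f_k,\qquad p_k(T)=0.
\]
By the uniform bound in Proposition \ref{prop:ric}, $p_k$ converges to the function $p$ of Lemma \ref{lem:analytic}, uniformly on every $[s,T]$ with $s>0$. Therefore $u=-R^{-1}B^\top p$ and $w=\gd\sigma^\top p$, and that lemma applies.
\end{proof}

\section{Asymptotic optimality below the Riccati threshold}

In this section $\gamma<\gd$ is fixed, and we omit it from $P,\cK,\cT$.

\subsection{Decentralized strategy}

Let $dx_i=(A-BR^{-1}B^\top P)x_i\,dt+\sigma dW_i$ with $x_i(0)=0$. Define
\begin{gather*}
\bar u_i=-R^{-1}B^\top Px_i=\cK\dot W_i,\qquad \bar y_i=\cT\dot W_i,\qquad V=\frac12\int_0^T\operatorname{tr}(\sigma^\top P\sigma)dt,\\
\rho_i=\exp\Big(\frac\gamma2\|\bar y_i\|^2-\gamma V\Big),\qquad \alpha=\frac1{\gamma\|\cT\|^2}\in\Big(1,\frac\gd\gamma\Big].
\end{gather*}
By (F1), $\E\rho_i^p<\infty$ exactly when $p<\alpha$.

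\begin{lemma}\label{lem:orth}
The measure $\mathbb Q_i=\rho_i\PP$ is a probability, under which
\[
dx_i=\tilde Ax_i\,dt+\sigma d\tilde W_i,\qquad \tilde A=A-BR^{-1}B^\top P+\gamma\sigma\sigma^\top P,
\]
for an $\mathbb F$-Brownian motion $\tilde W_i$. For every $\mathbb F$-progressive $v$ with $\E[\rho_i\|v\|^2]<\infty$,
\begin{equation}\label{orth}
\E\big[\rho_i\langle\bar y_i,\cL v\rangle\big]=0.
\end{equation}
\end{lemma}
\begin{proof}
It\^o's formula for $x_i^\top Px_i$ shows that $\rho_i$ is the terminal value of the stochastic exponential of $\gamma\int x_i^\top P\sigma\,dW_i$. Since $x_i$ is Gaussian, Novikov's condition holds on short intervals, so this exponential is a martingale. Girsanov's theorem gives the first claim. Hence
\[
d(Px_i)=-(A^\top Px_i+Qx_i)dt+P\sigma d\tilde W_i.
\]
If $\dot z=Az+Bv$ and $z(0)=0$, then $z^\top Px_i$ vanishes at $0$ and $T$, and has $\mathbb Q_i$-drift $-z^\top Qx_i-v^\top R\bar u_i$. Its martingale part is square integrable. Taking expectations gives \eqref{orth}.
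\end{proof}

For any strategy $u$, put $v_i=u_i-\bar u_i$. By \eqref{rep}, $y_i=\bar y_i+\Delta_i$, where
\[
\Delta_i=\cL v_i+\bL v^{(N)}+\zeta,\qquad \zeta=(\bG+\bL\cK)\dot W^{(N)}.
\]
The law of $\sqrt N\zeta$ is Gaussian and does not depend on $N$. We have
\begin{equation}\label{tilt}
\cJ_i(u)=V+\frac1\gamma\log\E\big[\rho_ie^{\varsigma_i}\big],\qquad \varsigma_i=\gamma\langle\bar y_i,\Delta_i\rangle+\frac\gamma2\|\Delta_i\|^2.
\end{equation}
Let $\Gamma_N=\frac1N\sum_i\rho_i\bar y_i$. Its summands are independent and symmetric. Thus independence and (F3) give
\begin{equation}\label{Gam}
|\E\langle\Gamma_N,\zeta\rangle|\le\frac CN,\qquad \E\|\Gamma_N\|^p\le CN^{1-p}\quad(1\le p\le2,\ p<\alpha).
\end{equation}

\subsection{Perturbation estimates}

\begin{lemma}\label{lem:lower}
We have $V_N^{\rm d}\ge V-C/N$. If $\alpha>2$, then $V_N^{\rm c}\ge V-C/N$. If $\alpha\le2$, then $V_N^{\rm c}\ge V-C_\epsilon N^{1-\alpha+\epsilon}$ for every $\epsilon>0$.
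\end{lemma}
\begin{proof}
It suffices to consider strategies with $J(u)\le V$. Young's inequality $\gamma\rho_i\eta_i\le e^{\gamma\eta_i}+\rho_i\log\rho_i$ shows that $y_i$ is square integrable under $\mathbb Q_i$. So are $v_i$, $\Delta_i$ and $\zeta$, and hence $\bL v^{(N)}$. The second component of $\Delta_i$ is $R^{1/2}v_i$. Applying Jensen's inequality in \eqref{tilt}, and then \eqref{orth} and \eqref{Gam}, we obtain
\begin{equation}\label{low}
J(u)\ge V-\frac CN+\E\langle\Gamma_N,\bL v^{(N)}\rangle+\frac cN\sum_i\E\big[\rho_i\|v_i\|^2\big].
\end{equation}

If $u$ is decentralized, then $\E\langle\rho_i\bar y_i,\bL v_j\rangle=0$ for $j\ne i$. With $b_i^2=\E[\rho_i\|v_i\|^2]$, the last two terms of \eqref{low} are at least $\frac1N\sum_i(cb_i^2-Cb_i/N)\ge-C/N^2$. This proves the first claim.

In general, put $D=\|v^{(N)}\|$. Since $\rho_i\ge e^{-\gamma V}$, the same two terms are at least $-\E[C\|\Gamma_N\|D-cD^2]$. The bracket is positive only if $D<C\|\Gamma_N\|/c$. Therefore, for $1\le p\le2$,
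\[
J(u)\ge V-\frac CN-C\,\E\big[\|\Gamma_N\|^pD^{2-p}\big].
\]
If $\alpha>2$, take $p=2$ and use \eqref{Gam}. If $\alpha\le2$, note that H\"older's inequality gives
\[
\E e^{c\|u^{(N)}\|^2}\le\E\exp\Big(\frac\gamma N\sum_i\eta_i\Big)\le e^{\gamma J(u)}\le e^{\gamma V}.
\]
So every moment of $D$ is bounded uniformly in $N$ and $u$. For $1<p<p'<\alpha$, H\"older's inequality and \eqref{Gam} yield $\E[\|\Gamma_N\|^pD^{2-p}]\le CN^{(1-p')p/p'}$. It remains to take $p$ close to $\alpha$.
\end{proof}

\begin{lemma}\label{lem:upper}
For large $N$, $J(\bar u)\le V+C/N$. If \emph{(A2)} holds and $\alpha<2$, then for every $\epsilon>0$ we have $V_N^{\rm c}\le V-N^{1-\alpha-\epsilon}$ for large $N$.
\end{lemma}
\begin{proof}
\emph{Step I: a common perturbation.} Fix $\tau\in(0,T)$ and $\phi=\phi_01_{[\tau,T]}$ with $\phi_0\in\RR^d$. Let $v_i=a\phi$ for all $i$, where $a$ is $\mathcal F_\tau$-measurable and $|a|\le1$. Then $\Delta_i=\Delta:=a(\cL+\bL)\phi+\zeta$. From $e^s\le1+s+s^2e^{|s|}$ and Young's inequality, we get for each $\delta>0$
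\[
e^{\varsigma_i}\le1+\gamma\langle\bar y_i,\Delta\rangle+C_\delta(a^2+\|\zeta\|^2)\,e^{\delta\|\bar y_i\|^2+C_\delta\|\zeta\|^2}.
\]
Fix $p\in(1,\min\{\alpha,2\})$. Choose $\delta$ so small that the summands of $\Theta_N=\frac1N\sum_i\rho_ie^{\delta\|\bar y_i\|^2}$ lie in $L^p$. For each finite $q$ and large $N$, the $L^q$ norms of $e^{C\|\zeta\|^2}$ and $N\|\zeta\|^2e^{C\|\zeta\|^2}$ are bounded. Using $\log x\le x-1$ in \eqref{tilt}, together with \eqref{orth} and \eqref{Gam}, we find
\begin{equation}\label{up}
J(u)\le V+\frac CN+\E\big[a\chi^{(N)}\big]+C\,\E\big[a^2\Theta_Ne^{C\|\zeta\|^2}\big],
\end{equation}
where $\chi_i=\E[\rho_i\langle\bar y_i,\bL\phi\rangle|\mathcal F_\tau]$. The choice $a=0$ proves the first claim. Assume from now on that (A2) holds and $\alpha<2$.

\emph{Step II: the tail of $\chi_i$.} Let $\Psi$ be the transition matrix of $\tilde A$. By Lemma \ref{lem:orth}, $\chi_i=\E[\rho_i|\mathcal F_\tau]\,c_\tau^\top x_i(\tau)$, where
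\[
c_\tau=\int_\tau^T\!\!\int_\tau^t\Psi(t,\tau)^\top Q\Lambda(t-s)B\phi_0\,ds\,dt=\frac{(T-\tau)^{j+2}}{(j+2)!}\big(\Lambda_j\phi_0+O(T-\tau)\big).
\]
Choose $\phi_0$ with $\sigma^\top\Lambda_j\phi_0\ne0$. For $\tau$ near $T$ we have $\sigma^\top c_\tau\ne0$, so the Gaussian variable $c_\tau^\top x_1(\tau)$ has positive variance.

Put $s_\tau=\|1_{[0,\tau]}\cT\|$, which tends to $\|\cT\|$ as $\tau\uparrow T$. There is a unit vector $h$ supported in $[0,\tau]$ such that $G=\langle h,\bar y_1\rangle$ has variance $s_\tau^2$. Clearly $\E[\rho_1|\mathcal F_\tau]\ge e^{\gamma G^2/2-\gamma V}$. The variable $c_\tau^\top x_1(\tau)$ is a multiple of $G$ plus an independent centered Gaussian variable. Hence, for some $c>0$, it exceeds $c$ in absolute value with probability at least $1/2$, conditionally on any value of $G$ with $|G|\ge1$. It follows that
\[
\PP(|\chi_1|>N)\ge\tfrac12\PP\big(\gamma G^2/2>\log N+C\big)=N^{-1/(\gamma s_\tau^2)+o(1)}.
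\]
The $\chi_i$ are independent and symmetric. L\'evy's inequality \cite[Proposition 2.3]{LT} therefore gives $\PP(\Omega_N)\ge\frac12\PP(\max_i|\chi_i|>N)$ for $\Omega_N=\{|\chi^{(N)}|>1\}$. Given $\epsilon'>0$, we can thus fix $\tau$ so that $\PP(\Omega_N)\ge N^{1-\alpha-\epsilon'}$ for large $N$.

\emph{Step III: the choice of $a$.} By (F3), both $\PP(\Omega_N)$ and $\E|\Theta_N-\E\Theta_N|^p$ are at most $CN^{1-p}$. So $\E[1_{\Omega_N}\Theta_N^p]\le CN^{1-p}$. H\"older's inequality with three factors gives, for large $q$,
\[
\E\big[1_{\Omega_N}\Theta_Ne^{C\|\zeta\|^2}\big]\le CN^{(1-p)/p}\,\PP(\Omega_N)^{1-1/p-1/q}\le CN^{(1-p)(1-1/q)}.
\]
This is at most $CN^{1-\alpha+\epsilon'}$ for suitable $p$ and $q$. Take $a=-N^{-3\epsilon'}\operatorname{sign}(\chi^{(N)})1_{\Omega_N}$ in \eqref{up}. Then
\[
J(u)\le V+CN^{-1}-N^{1-\alpha-4\epsilon'}+CN^{1-\alpha-5\epsilon'}.
\]
The claim follows on taking $4\epsilon'<\min\{\epsilon,2-\alpha\}$.
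\end{proof}

\subsection{Optimality loss}

Lemmas \ref{lem:lower} and \ref{lem:upper} combine into our first main result.

\begin{theorem}\label{thm:below}
Let \emph{(A1)} hold and $0<\gamma<\gd$. Then $J(\bar u)=V+O(1/N)$ and $V_N^{\rm d}=V+O(1/N)$. Moreover:
\begin{itemize}
\item[(i)] if $\alpha>2$, then $V_N^{\rm d}-V_N^{\rm c}=O(1/N)$;
\item[(ii)] if $\alpha\le2$, then $V_N^{\rm d}-V_N^{\rm c}\le N^{1-\alpha+o(1)}$;
\item[(iii)] if $\alpha<2$ and \emph{(A2)} holds, then $V_N^{\rm d}-V_N^{\rm c}=N^{1-\alpha+o(1)}$.
\end{itemize}
\end{theorem}

\begin{remark}
The index $\alpha$ is continuous in $\gamma$. It tends to $\infty$ as $\gamma\downarrow0$ and to $1$ as $\gamma\uparrow\gd$. So every exponent in $(0,1)$ occurs in every model satisfying (A1)--(A2). The loss comes from events on which one weight $\rho_i$ is as large as all the others together. On such events it pays for the whole population to assist a single agent.
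\end{remark}

\section{Social optima beyond the Riccati threshold}

We now let $\gamma>\gd$. The lower bounds come from a single critical direction. The upper bounds come from strategies that assist the agents with the largest shocks.

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Let $\gamma>\gd$.
\begin{itemize}
\item[(i)] $V_N^{\rm d}=\infty$ for large $N$.
\item[(ii)] $\liminf_NV_N^{\rm c}/\log N\ge1/\gd-1/\gamma$.
\item[(iii)] If $\gamma\ge2\gd$, then $V_N^{\rm c}=\infty$ for every $N\ge2$.
\item[(iv)] If $\gamma>(1+\beta)^2\gd$, then $V_N^{\rm c}=\infty$ for large $N$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\psi$ attain the minimum in \eqref{beta}, and let $w$ be as in \eqref{crit}. The variables $g_i=\int_0^Tw^\top dW_i$ are independent standard Gaussians. For every strategy, \eqref{rep} and \eqref{crit} give
\begin{equation}\label{proj}
\langle\psi,y_i\rangle=\gd^{-1/2}g_i+\langle\psi,\bG\dot W^{(N)}\rangle+\frac1N\sum_j\langle\bL^*\psi,u_j\rangle,
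\end{equation}
and $|\langle\bL^*\psi,u_j\rangle|\le\beta\|y_j\|$. The last two terms of \eqref{proj} do not depend on $i$. Hence
\begin{equation}\label{pair}
\|y_i\|+\|y_j\|\ge\gd^{-1/2}|g_i-g_j|.
\end{equation}

(i) Let $G=\gd^{-1/2}g_1+\frac1N\langle\psi,\bG\dot W_1\rangle$, whose variance tends to $1/\gd$. For a decentralized strategy, \eqref{proj} gives $|G+M|\le(1+\beta/N)\|y_1\|$ with $M$ independent of $W_1$. Conditioning on $M$ shows that $\E e^{\gamma\eta_1}=\infty$ as soon as $\gamma\operatorname{Var}G>(1+\beta/N)^2$.

(ii) Let $\mathcal I$ consist of the $k=\lceil N/\log N\rceil$ agents with the smallest $\cJ_i(u)$. Each of them has $\cJ_i(u)\le NJ(u)/(N-k+1)$. By Jensen's inequality,
\[
k\exp\frac{\gamma NJ(u)}{N-k+1}\ge\E\sum_{i\in\mathcal I}e^{\gamma\eta_i}\ge\exp\Big(\gamma\E\max_{i\in\mathcal I}\eta_i\Big).
\]
By \eqref{pair}, $\max_{\mathcal I}\eta_i\ge(\max_{\mathcal I}g_i-\min_{\mathcal I}g_i)^2/(8\gd)$. Since $\E\max_{\mathcal I}g_i\sim\sqrt{2\log k}$, the expectation of this bound is at least $(1-o(1))\gd^{-1}\log k$. Finally, $\log k\sim\log N$ and $k=o(N)$.

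(iii) By \eqref{pair}, $\eta_1+\eta_2\ge(g_1-g_2)^2/(4\gd)$. So $\E e^{\gamma(\eta_1+\eta_2)/2}\ge\E e^{\gamma g_1^2/(4\gd)}=\infty$. By the Cauchy--Schwarz inequality, $\cJ_1$ or $\cJ_2$ is infinite.

(iv) Let $G=\gd^{-1/2}g_1+\langle\psi,\bG\dot W^{(N)}\rangle$, whose variance again tends to $1/\gd$. By \eqref{proj}, $|G|/(1+\beta)$ is bounded by a convex combination of the $\|y_j\|$. Therefore
\[
\max_j\E e^{\gamma\eta_j}\ge\E\exp\frac{\gamma G^2}{2(1+\beta)^2},
\]
which is infinite for large $N$.
\end{proof}

\subsection{A deterministic criterion}

The centralized threshold is determined by a noiseless problem. In it, finitely many agents are disturbed, and all the others apply a common control $U_0$.

\begin{definition}\label{def:sust}
A number $\gamma>0$ is \emph{sustainable} if for every $m\ge1$ there are a constant $C_m$ and a Borel map $U=(U_0,\dots,U_m):\mathbb W^m\to\mathbb U^{m+1}$ with the following properties. For all $w=(w_1,\dots,w_m)$, $t\in[0,T]$ and $0\le j\le m$, with $w_0=0$:
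\begin{itemize}
\item[(a)] $1_{[0,t]}U(w)=1_{[0,t]}U(1_{[0,t]}w)$;
\item[(b)] if $1_{[0,t]}w_j=0$, then $1_{[0,t]}U_j(w)=1_{[0,t]}U_0(w)$;
\item[(c)] $\|\cG w_j+\cL U_j(w)+\bL U_0(w)\|\le\gamma^{-1/2}\|w\|+C_m$.
\end{itemize}
Let $\gc$ be the supremum of the sustainable numbers.
\end{definition}

The choice $U_0=0$, $U_j=\cK_\gamma w_j$ shows that $\gc\ge\gd$. Note also that (c) implies $\|U_j(w)\|\le C(\|w\|+1)$.

\begin{lemma}\label{lem:nec}
If $V_N^{\rm c}<\infty$ at the parameter $\gamma$ for infinitely many $N$, then $\gamma\le\gc$.
\end{lemma}
\begin{proof}
Fix $m$, and take $N>m$ and a strategy with $J(u)<\infty$. For $w\in\mathbb W^N$, let $\PP^w$ have density $\exp(\sum_i\int w_i^\top dW_i-\frac12\|w\|^2)$. Put $U_i(w)=\E^wu_i$. This map is continuous in $w$, and it satisfies (a) because $u$ is adapted. The relative entropy of $\PP^w$ is $\frac12\|w\|^2$, so
\[
\tfrac12\|\E^wy_i\|^2\le\E^w\eta_i\le\cJ_i(u)+\frac1{2\gamma}\|w\|^2.
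\]
With $b=\max_i\sqrt{2\cJ_i(u)}$, this gives
\begin{equation}\label{det}
\|\cG w_i+\cL U_i+\bL U^{(N)}+\bG w^{(N)}\|\le\gamma^{-1/2}\|w\|+b,\qquad1\le i\le N.
\end{equation}
The continuous maps satisfying (a) and \eqref{det} form a convex set, which is invariant under relabeling the agents. By averaging over all relabelings, we may assume that $U$ commutes with them. Then (a) shows that $U_i=U_j$ on $[0,t]$ whenever $w_i=w_j$ on $[0,t]$.

Now set $w_j=0$ for $j>m$, and let $U_0$ be the common value of $U_{m+1},\dots,U_N$. Properties (a) and (b) hold. By \eqref{det}, $\|R^{1/2}U_i\|\le\gamma^{-1/2}\|w\|+b$. Hence
\[
\|U^{(N)}-U_0\|+\|w^{(N)}\|\le\frac{Cm}N(\|w\|+b),
\]
with $C$ independent of $N$ and $u$. So (c) holds with $\gamma^{-1/2}$ replaced by $\gamma^{-1/2}+Cm/N$. Since $N$ can be taken arbitrarily large, every number below $\gamma$ is sustainable.
\end{proof}

\begin{lemma}\label{lem:suf}
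If $\gamma<\gc$, then $V_N^{\rm c}\le C\log N$ for large $N$.
\end{lemma}
\begin{proof}
Choose a sustainable $\gamma'>\gamma$ and $\lambda\in(\sqrt{\gamma/\gamma'},1)$. For an integer $k$, put $h=T/k$. Let $\mathcal Df$ vanish on $[0,h)$ and equal the mean of $f$ over $[(q-1)h,qh)$ on $[qh,(q+1)h)$, for $1\le q<k$. As $k\to\infty$, $\mathcal D^*\to I$ strongly. Since $\cG$ is compact, we can fix $k$ and an integer $l$ such that
\begin{equation}\label{kl}
\|\cG(I-\mathcal D)\|<\frac{1-\lambda}{3\sqrt\gamma},\qquad \frac1{\sqrt{\gamma'}}+\frac{\|\cG\|}{\sqrt l}<\frac\lambda{\sqrt\gamma}.
\end{equation}
Let $U$ be the map of Definition \ref{def:sust} for $\gamma'$ and $m=kl$, and let $N>m$.

Put $\omega_i=\mathcal D\dot W_i$. At each time $qh$, $1\le q<k$, mark the $l$ agents with the largest $|\omega_i(qh)|$. Let $\tau_i$ be the first time at which $\mathcal A_i$ is marked, with $\tau_i=T$ if this never happens. At most $m$ agents are marked. List them as $i_1,i_2,\dots$ in order of first marking, with ties broken by index. Put $w_j=\omega_{i_j}1_{[\tau_{i_j},T]}$, and $w_j=0$ for unused indices $j\le m$.

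Agent $\mathcal A_{i_j}$ applies $U_j(w)$, and the unmarked agents apply $U_0(w)$. By (b), every agent follows $U_0(w)$ until it is marked. Moreover, $1_{[0,(q+1)h]}w$ is $\mathcal F_{qh}$-measurable. So (a) shows that this strategy is progressive.

Define
\[
\Xi^2=\sum_{q=1}^{k-1}\ \max_{|\mathcal I|=m}\ \sum_{i\in\mathcal I}h|\omega_i(qh)|^2.
\]
Then
\[
\|w\|\le\Xi,\qquad \|\omega_i1_{[0,\tau_i)}\|\le\frac\Xi{\sqrt l},\qquad \|u^{(N)}-U_0\|\le\frac CN(\Xi+1).
\]
Let $j$ be the position of $\mathcal A_i$ in the list, with $j=0$ if it is unmarked. By \eqref{rep},
\begin{align*}
y_i={}&\big[\cG w_j+\cL U_j+\bL U_0\big]+\cG(\omega_i1_{[0,\tau_i)})+\bL(u^{(N)}-U_0)\\
&+\cG(I-\mathcal D)\dot W_i+\bG\dot W^{(N)}.
\end{align*}
By (c) and \eqref{kl}, there is $\mu<1$ such that, for large $N$,
\[
\|y_i\|\le\lambda\sqrt{\mu/\gamma}\;\Xi+C+\|\cG(I-\mathcal D)\dot W_i\|+\|\bG\dot W^{(N)}\|.
\]
The variables $h|\omega_i(qh)|^2$ are independent and $\chi^2_r$-distributed. Summing over the choices of $\mathcal I$ gives
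\[
\E e^{\mu\Xi^2/2}\le\big(N^m(1-\mu)^{-mr/2}\big)^k.
\]
Apply (F2) with weight $\lambda$ for the first term and $(1-\lambda)/3$ for each of the other three. By (F1) and \eqref{kl}, their factors are bounded for large $N$. Thus $\E e^{\gamma\eta_i}\le CN^{mk}$ for every $i$.
\end{proof}

For consensus costs the criterion can be checked explicitly.

\begin{lemma}\label{lem:cons}
Let $S=I$ and $BR^{-1}B^\top=\kappa\sigma\sigma^\top$ with $\kappa>0$. Then $\beta=\sqrt{\kappa/\gd}$ and $\gc\ge\gd\min\{2,(1+\beta)^2\}$.
\end{lemma}
\begin{proof}
Here $\Lambda(t)=-e^{At}$. For a critical direction $\psi=(\psi_1,\psi_2)$, let $p(s)=\int_s^Te^{A^\top(t-s)}Q^{1/2}\psi_1(t)dt$. Then $\bL^*\psi=-B^\top p$ and $\cG^*\psi=\sigma^\top p$, so $\beta^2=\kappa/\gd$.

Let $H=\kappa^{-1}R^{-1}B^\top(\sigma\sigma^\top)^+\sigma$, where $+$ denotes the pseudoinverse. Then $BH=\sigma$ and $H^\top RH\le\kappa^{-1}I$. Consequently,
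\begin{equation}\label{match}
\bL H\nu=-\cG\nu,\qquad \cL H\nu=\cG\nu+(0,R^{1/2}H\nu),\qquad\nu\in\mathbb W.
\end{equation}
Put $\varrho=\max\{2^{-1/2},(1+\beta)^{-1}\}$. Given $w\in\mathbb W^m$, define pointwise in time
\[
s=\Big(\sum_j|w_j|^2\Big)^{1/2},\qquad \nu=\sum_{j:\,w_j\ne0}\big(|w_j|-\varrho s\big)_+\frac{w_j}{|w_j|}.
\]
Since $\varrho^2\ge1/2$, at most one summand is nonzero. We claim that
\begin{equation}\label{center}
|\nu|\le\beta\varrho s,\qquad|w_j-\nu|\le\varrho s\quad(0\le j\le m).
\end{equation}
This is clear if $\nu=0$. Otherwise, let $i$ be the active index. Then $|\nu|\le(1-\varrho)s\le\beta\varrho s$ and $|w_i-\nu|=\varrho s$. For $j\ne i$,
\[
|w_j-\nu|\le|w_j|+|w_i|-\varrho s\le(\sqrt2-\varrho)s\le\varrho s.
\]

Fix $\gamma_0<\gd$, and let $\tau_j=\sup\{t\le T:1_{[0,t]}w_j=0\}$. Define
\[
U_j=H\nu1_{[0,\tau_j)}+\cK_{\gamma_0}\big((w_j-\nu)1_{[\tau_j,T]}\big).
\]
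Then $U_0=H\nu$, and (a), (b) hold. By \eqref{match},
\[
\cG w_j+\cL U_j+\bL U_0=\big(0,R^{1/2}H\nu1_{[0,\tau_j)}\big)+\cT_{\gamma_0}\big((w_j-\nu)1_{[\tau_j,T]}\big).
\]
The two terms have disjoint supports in time. By \eqref{gain} and \eqref{center}, the squared norm of their sum is at most
\[
\frac{\varrho^2}\gd\int_0^{\tau_j}s^2dt+\frac{\varrho^2}{\gamma_0}\int_{\tau_j}^Ts^2dt\le\frac{\varrho^2}{\gamma_0}\|w\|^2.
\]
Hence $\gamma_0/\varrho^2$ is sustainable. Let $\gamma_0\uparrow\gd$.
\end{proof}

\subsection{Assistance to a single agent}

Close to $\gd$, one intervention in favor of one agent almost attains the lower bound of Proposition \ref{prop:lower}(ii).

\begin{proposition}\label{prop:slope}
Let $\beta>0$. For every $\delta\in(0,1]$ there is $\gamma_\delta>\gd$ such that
\[
\limsup_N\frac{V_N^{\rm c}}{\log N}\le(1+\delta)^2\Big(\frac1\gd-\frac1\gamma\Big)\qquad\text{for }\gd\le\gamma<\gamma_\delta.
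\]
\end{proposition}
\begin{proof}
Multiplying $Q$ and $R$ by $\gd$ and dividing $\gamma$ by $\gd$, we may assume that $\gd=1$. For small $\theta>0$, let $\cK^\theta,\cT^\theta$ be the operators of Section 2 at the parameter $1/(1+\theta^2)$. Put
\[
\cS=\cG+(1-\theta)\cL\cK^\theta=(1-\theta)\cT^\theta+\theta\cG,\qquad \cS'=\cS1_{[0,\tau]}.
\]
By Proposition \ref{prop:ric}, the kernel of $\cS$ is bounded on $[T/2,T]^2$ uniformly in $\theta$. Fix $\tau<T$, independently of $\theta$, such that $\|\cS-\cS'\|\le\delta/16$.

\emph{Step I: two operator bounds.} Let $w\in\mathbb W_*$ be nonzero. By Lemma \ref{lem:analytic} and $\beta>0$, neither $1_{[0,\tau]}w$ nor $1_{[\tau,T]}\bL^*\Pi\cG w$ is zero. So for each $b>0$ there is a finite-rank operator $\mathcal V=1_{[\tau,T]}\mathcal V1_{[0,\tau]}$ that agrees with $-b1_{[\tau,T]}\bL^*\Pi\cG$ on $\mathbb W_*$. Put $\cM=(\cL+\bL)\mathcal V$. Since $\cL^*\Pi=0$, we can fix $b$ so large that
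\[
\langle\Pi\cG w,\cM w\rangle\le-\|w\|^2,\qquad w\in\mathbb W_*.
\]
We claim that, as $\theta\downarrow0$,
\begin{equation}\label{two}
\|\cS\|^2\le1+o(\theta),\qquad\|\cS+\theta\cM\|^2\le1-2\theta+o(\theta).
\end{equation}
Let $\cB$ be $\cG$ or $\cG+\cM$, and let the unit vector $w_\theta$ attain the norm of $(1-\theta)\cT^\theta+\theta\cB$. By \eqref{gain}, $\|\cT^\theta w_\theta\|\to1$ and
\[
\|(1-\theta)\cT^\theta+\theta\cB\|^2\le1-2\theta+2\theta\langle\cT^\theta w_\theta,\cB w_\theta\rangle+O(\theta^2).
\]
By Lemma \ref{lem:weak} and compactness of $\cB$, every limit point of the inner product has the form $\langle\Pi\cG w,\cB w\rangle$, with $w\in\mathbb W_*$ and $\|w\|\le1$. This is at most $1$ in the first case and at most $0$ in the second, which proves \eqref{two}.

For small $\theta$ we have $\|\cS\|\le2$, and hence $\|\cS'w\|^2\ge\|\cS w\|^2-\frac\delta4\|w\|^2$ for all $w\in\mathbb W$. Therefore, uniformly in $0\le\mu\le1$,
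\begin{equation}\label{form}
(1+\theta)\|\cS w\|^2-\mu\|\cS'w\|^2\le\big[1+\theta-\mu(1-\delta/4)+o(\theta)\big]\|w\|^2.
\end{equation}

\emph{Step II: the strategy.} The variables $s_j=\|\cS'\dot W_j\|$ are $\mathcal F_\tau$-measurable. Let $j^*$ be the first index maximizing $s_j$. Put $L=2(1+\delta)\log N$ and $\Omega_*=\{s_{j^*}^2>L\}$, and define
\[
u_i=(1-\theta)\cK^\theta\dot W_i+\theta1_{\Omega_*}\mathcal V\dot W_{j^*}.
\]
This strategy is progressive by the choice of $\mathcal V$. By \eqref{rep}, $y_i=z_i+\zeta$, where
\[
z_i=\cS\dot W_i+\theta1_{\Omega_*}\cM\dot W_{j^*},\qquad\zeta=\big(\bG+(1-\theta)\bL\cK^\theta\big)\dot W^{(N)}.
\]

\emph{Step III: its cost.} Fix a small $\theta$. We split $\E\exp(\frac{1+\theta}2\|z_i\|^2)$ into three parts. The constants may depend on $\theta$.

On the complement of $\Omega_*$ we have $1\le e^{\mu(L-s_i^2)/2}$, where we take $\mu=(1+\delta)\theta$. The bracket in \eqref{form} is then at most $1-\delta\theta/2+o(\theta)<1$. By (F1), this part is at most $Ce^{\mu L/2}=CN^{(1+\delta)^2\theta}$.

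On $\Omega_*\cap\{j^*=i\}$ we have $z_i=(\cS+\theta\cM)\dot W_i$. This part is bounded by \eqref{two} and (F1).

For $j\ne i$, the indicator of $\Omega_*\cap\{j^*=j\}$ is at most
\[
\exp\Big(\frac{s_j^2-L}{2(1+\delta)}+\frac\delta8(s_j^2-s_i^2)\Big)=\frac1N\exp\Big(\frac{\mu'}2s_j^2-\frac\delta8s_i^2\Big),
\]
where $\mu'=\frac1{1+\delta}+\frac\delta4\le1-\frac\delta4$. By \eqref{two}, and \eqref{form} with $\mu=\delta/4$,
\begin{multline*}
(1+\theta)\|\cS w+\theta\cM w'\|^2-\frac\delta4\|\cS'w\|^2+\mu'\|\cS'w'\|^2\\
\le\Big(1-\frac{3\delta}{16}+O(\theta)\Big)\big(\|w\|^2+\|w'\|^2\big).
\end{multline*}
Applying (F1) to $(W_i,W_j)$, we see that each $j\neq i$ contributes at most $C/N$.

Thus $\E\exp(\frac{1+\theta}2\|z_i\|^2)\le CN^{(1+\delta)^2\theta}$ for all $\theta$ below some $\theta_\delta>0$. Let $1\le\gamma<1+\theta$. Apply (F2) to $\|z_i\|+\|\zeta\|$, with first weight $\sqrt{\gamma/(1+\theta)}$. The factor of $\zeta$ is bounded for large $N$, so
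\[
\limsup_NV_N^{\rm c}/\log N\le(1+\delta)^2\theta/\gamma.
\]
Letting $\theta\downarrow\gamma-1$ completes the proof, with $\gamma_\delta=1+\theta_\delta$.
\end{proof}

\subsection{The second breakdown point}

\begin{theorem}\label{thm:beyond}
Under \emph{(A1)},
\begin{equation}\label{bounds}
\gd\le\gc\le\gd\min\{2,(1+\beta)^2\},
\end{equation}
and the following statements hold.
\begin{itemize}
\item[(i)] If $\gamma>\gd$, then $V_N^{\rm d}=\infty$ for large $N$.
\item[(ii)] If $\gd<\gamma<\gc$, then for large $N$
\[
\Big(\frac1\gd-\frac1\gamma-o(1)\Big)\log N\le V_N^{\rm c}\le C\log N.
\]
\item[(iii)] If $\gamma>\gc$, then $V_N^{\rm c}=\infty$ for large $N$.
\item[(iv)] We have $\gc>\gd$ if and only if $\beta>0$. In that case, for each $\epsilon>0$ and all $\gamma>\gd$ close enough to $\gd$, one can take $C=(1+\epsilon)(1/\gd-1/\gamma)$ in \emph{(ii)}.
\item[(v)] If $S=I$ and $BR^{-1}B^\top=\kappa\sigma\sigma^\top$ with $\kappa>0$, then
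\[
\gc=\min\big\{2\gd,\ (\sqrt\gd+\sqrt\kappa)^2\big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The lower bound in \eqref{bounds} was noted after Definition \ref{def:sust}. The upper bound follows from Lemma \ref{lem:suf} and Proposition \ref{prop:lower}(iii)--(iv). Parts (i) and (ii) follow from Proposition \ref{prop:lower}(i)--(ii) and Lemma \ref{lem:suf}. Part (iii) is Lemma \ref{lem:nec}. If $\beta=0$, then $\gc=\gd$ by \eqref{bounds}. If $\beta>0$, Proposition \ref{prop:slope} and Lemma \ref{lem:nec} give the rest of (iv). Finally, (v) follows from Lemma \ref{lem:cons} and \eqref{bounds}.
\end{proof}

\begin{remark}
By Remark \ref{rem:scalar}, the logarithmic regime is present in every scalar model with $B\ne0$ and $(S,F)\neq(0,0)$. For example, let $n=d=r=1$, $A=F=0$ and $B=Q=R=S=\sigma=1$. Equation \eqref{ric} becomes $\dot P+1+(\gamma-1)P^2=0$, so $\gd=1+\pi^2/(4T^2)$. For $T=\pi/2$ we get $(\gd,\gc)=(2,4)$, and the obstruction is a pair of agents shocked in opposite directions. For $T=\pi/(4\sqrt2)$ we get $(\gd,\gc)=(9,16)$, and the obstruction is the cost to the population of assisting one agent.
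\end{remark}

\section{Conclusion}

For the homogeneous model \eqref{state}--\eqref{cost} under quadratic $g$-expectation, the limiting Riccati equation marks the end of decentralized control. Under (A2), the exponent of the optimality loss falls to zero as this threshold is approached. If $\beta>0$, a centralized planner survives beyond it at a logarithmic cost per agent, though never up to twice the threshold or past it.

Several points are not settled here. We do not treat $\gamma=\gc$ in general, and we give no matching lower bound on the loss when $\alpha\ge2$. The coefficient of $\log N$ is determined only to first order at $\gd$. Several types of agents, controlled diffusions and nonzero initial states, all present in \cite{WWX}, are also left for further study.

\end{document}
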